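# Near-Optimal Rounding of the Strong Triadic Closure Relaxation for Parameterized Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

LambdaCC is a graph clustering objective with a resolution parameter $\lambda\in(0,1)$. Bengali and Veldt approximated it using a sparse covering program, the LambdaSTC LP. For $\lambda\ge 1/2$ they gave a combinatorial 6-approximation and a $(7-2/\lambda)$ rounding of this LP, and they asked whether it can be rounded within a factor of 3. We round it within $11/5$ for every $\lambda\ge1/2$. As $\lambda\to1$ our factor tends to 2, which is a lower bound on the integrality gap. The result is new even for ordinary correlation clustering, where the best previous rounding of this LP had factor 2.4. Our rounding takes expected linear time, can be derandomized, and also improves the factor $1+1/\lambda$ for every $\lambda<1/2$. Finally, we give a linear-time 3-approximation for all $\lambda\ge1/2$ that solves no LP.

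## 1 Introduction

A graph clustering objective must weigh two kinds of error: separating adjacent nodes and grouping non-adjacent ones. The LambdaCC framework of Veldt, Gleich, and Wirth [17] charges $1-\lambda$ for the first and $\lambda$ for the second. It is cluster editing at $\lambda=1/2$, and it becomes cluster deletion as $\lambda\to1$. Throughout this range there is a 3-approximation [17], but it requires the canonical linear programming (LP) relaxation, which has $\Theta(n^3)$ constraints.

Bengali and Veldt [5] replaced that relaxation with the LambdaSTC LP, which has one constraint per open wedge and can be solved approximately by combinatorial methods. The price was a weaker guarantee. For $\lambda\ge1/2$, their rounding factor $7-2/\lambda$ grows from 3 to 5. Their LP-free algorithm has factor 6 and takes $O(\sum_v d_v^2)$ time, where $d_v$ is the degree of $v$. They left open whether their LP supports a factor of 3 on the whole range.

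**The present work: better guarantees from the cheaper relaxation.** Put $r=\lambda/(1-\lambda)$ and define

$$
\gamma(r)=\frac{1}{r\,(1-e^{-1/(2r)})},\qquad
\alpha(\lambda)=\begin{cases}\min\{11/5,\ \gamma(r)\}&\text{if }\lambda\ge1/2,\\ \gamma(r)&\text{if }\lambda<1/2.\end{cases}
$$

We round any feasible solution of the LambdaSTC LP within a factor of $\alpha(\lambda)$. Since $\gamma(r)\le 2+\frac1{2r}+\frac1{24r^2}$, the guarantee improves as $\lambda\to1$. The integrality gap is at least 2 for $\lambda\ge 1/2$, so on this range our rounding is within 10% of the best possible, and it is optimal in the limit.

| Rounding factor for the LambdaSTC LP | $\lambda=1/4$ | $1/2$ | $2/3$ | $9/10$ | $\lambda\to1$ |
|---|---|---|---|---|---|
| Bengali and Veldt [5] | 5 | 3 | 4 | 4.78 | 5 |
| Including later work [1, 7] | 5 | 2.4 | 4 | 4 | 4 |
| This paper | 3.87 | 2.2 | 2.2 | 2.06 | 2 |

This gives a combinatorial $(11/5+\varepsilon)$-approximation in $\tilde O(n+\varepsilon^{-2}\sum_v d_v^2)$ time for all $\lambda\ge1/2$. It therefore also beats the factor 3 obtained from the canonical LP. For the LP-free algorithm, we improve the factor from 6 to 3 and the runtime to $O(n+m)$, for a graph with $n$ nodes and $m$ edges.

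Two ideas lead to these results. The first is to alternate at random between a pivot step that outputs a cluster and one that only splits the current set of nodes. Each step is known separately [2, 8]. Their mixture passes the barrier of 2.4 that Cao, Huang, and Su [7] proved for the usual analysis of pivot rounding. The second idea applies to a set whose non-edges all carry enough LP value. If the LP cannot pay for making this set a cluster, we show that it can pay for one of two explicit cuts.

## 2 Preliminaries and Related Work

### 2.1 The LambdaCC Objective

Let $G=(V,E)$ be an undirected graph, and let $\bar E$ be its set of non-edges. We divide the LambdaCC objective by $1-\lambda$, which does not affect approximation factors. The cost of a partition of $V$ is then

$$
\#\{\text{edges between clusters}\}+r\cdot\#\{\text{non-edges inside clusters}\}.
$$

We write $\mathrm{OPT}$ for the minimum cost. The range $\lambda\ge1/2$ corresponds to $r\ge1$.

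### 2.2 Correlation Clustering

The case $r=1$ is complete unweighted correlation clustering [4]. The Pivot algorithm of Ailon, Charikar, and Newman [2] repeatedly makes a cluster from a random node and its remaining neighbors, and has expected factor 3. Chawla et al. [10] round the canonical LP within 2.06. Methods based on the much stronger cluster LP reach $1.485+\varepsilon$ [6] and $1.387$ [11], and recently about $4/3$ [19]. A factor $\rho$ for $r=1$ gives $\rho r$ for $r\ge1$. This is below $11/5$ when $\lambda$ is near $1/2$, but it is unbounded as $\lambda\to1$ and gives no bound relative to the LambdaSTC LP.

**Cluster deletion.** Balmaseda et al. [3] gave combinatorial 3-approximations for this problem. Cao and Xu [8] obtained a linear-time 2-approximation by *Repulsion*, which separates a pivot's closed neighborhood from the other nodes and recurses on both sides. They also showed that no constant factor below 2 is possible under the Unique Games Conjecture. That lower bound applies to any algorithm that handles all $\lambda\in[1/2,1)$ as part of its input.

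**Small resolution parameters.** For $\lambda<1/2$, the canonical LP can be rounded within $\max\{1/\lambda,(6-3\lambda)/(1+\lambda)\}$ [12] and within $3+2\ln(1/r)$ [13]. Proposition 4.6 shows that a logarithmic factor is impossible for the LambdaSTC LP.

### 2.3 Strong Triadic Closure and Its Relaxation

A triplet $(i,j,k)$ is an *open wedge* centered at $j$ if $ij,jk\in E$ and $ik\in\bar E$. Strong triadic closure labelings [15] select a pair from every open wedge, and Veldt [16] used them to design clustering algorithms. In our scaling, the LambdaSTC LP of [5] is

$$
\begin{aligned}
\min\quad & L(z)=\sum_{ij\in E}z_{ij}+r\sum_{ij\in\bar E}z_{ij}\\
\text{s.t.}\quad & z_{ij}+z_{jk}+z_{ik}\ge1\quad\text{for every open wedge }(i,j,k),\\
&0\le z_{ij}\le1\quad\text{for every pair }ij.
\end{aligned}\tag{1}
$$

Every clustering makes an error in every open wedge, so the optimal value $L^*$ is at most $\mathrm{OPT}$.

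For $r=1$, Cao, Huang, and Su [7] round (1) within 2.4, and show that this is optimal within the framework of [10]. Adriaens and Tatti [1] round (1) to an integral labeling within a factor of 2. For $r\ge1$, a labeling can be turned into a clustering at twice its cost [5], so these two results together give a factor of 4.

## 3 Splitting and Closing Blocks

Our algorithms maintain a partition of the unclustered nodes into *blocks*, starting from the single block $V$. A block can be *split* in two, or *closed*, in which case it becomes an output cluster.

**Budgets and excess.** Give each pair a budget $b_{ij}\ge0$. The *excess* of a pair is its cost minus its budget. It equals $c_{ij}$ if the pair is separated and $t_{ij}$ if the pair is clustered together, where

$$
(c_{ij},t_{ij})=\begin{cases}(1-b_{ij},\ -b_{ij})&\text{if }ij\in E,\\ (-b_{ij},\ r-b_{ij})&\text{if }ij\in\bar E.\end{cases}
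$$

Splitting a block into $A$ and $B$ has excess $c(A,B)=\sum_{i\in A,j\in B}c_{ij}$. Closing a block has excess equal to the sum of $t_{ij}$ over its pairs. Each pair is settled exactly once, so the final cost is $\sum b_{ij}$ plus the total excess of all operations.

**The SplitPivot procedure.** Algorithm 1 takes a number $\kappa\ge0$ and symmetric probabilities $\sigma_{ij}$ and $\pi_{ij}$, with $\sigma_{ii}=\pi_{ii}=1$.

> **Algorithm 1: SplitPivot$(\kappa,\sigma,\pi)$**
>
> While a block $P$ remains, choose a pivot $k\in P$ uniformly at random and do one of the following. Empty blocks are discarded.
>
> - *Split step*, with probability $\kappa/(1+\kappa)$. Put each $i\in P$ in $S$ independently with probability $\sigma_{ik}$. Replace $P$ by $S$ and $P\setminus S$.
> - *Closing step*, otherwise. Put each $i\in P$ in $S$ independently with probability $\pi_{ik}$. Replace $P$ by $S$ and $P\setminus S$, and close $S$.

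Given the pivot $k$, the expected excess of a pair $ij$ in $P$ during this step is $f(ij\mid k)/(1+\kappa)$, where

$$
f(ij\mid k)=\kappa c_{ij}(\sigma_{ik}+\sigma_{jk}-2\sigma_{ik}\sigma_{jk})
+c_{ij}(\pi_{ik}+\pi_{jk}-2\pi_{ik}\pi_{jk})+t_{ij}\pi_{ik}\pi_{jk}.
$$

We call the first summand the *split term* and the rest the *closing term*. The triplet analysis of [2, 10] extends to this procedure.

**Lemma 3.1.** *Suppose that*

1. *$f(ij\mid i)\le0$ for all distinct $i,j$, and*
2. *$F:=f(ij\mid k)+f(jk\mid i)+f(ik\mid j)\le0$ for all distinct $i,j,k$.*

*Then SplitPivot has expected cost at most $\sum b_{ij}$. Each node is a pivot at most $1+\kappa$ times in expectation.*

*Proof.* Each time a node is the pivot, it enters an output cluster with probability $1/(1+\kappa)$. This proves the last claim and shows that the expected number of steps is finite.

Given the history, a step on $P$ has expected excess

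$$
\frac1{(1+\kappa)|P|}\sum_{k\in P}\ \sum_{\{i,j\}\subseteq P}f(ij\mid k).
$$

Terms with $k\in\{i,j\}$ are nonpositive by Condition 1. The remaining terms group into triplets, whose sums are nonpositive by Condition 2. The excess of a step is bounded, so we may sum these expectations over all steps. ∎

## 4 Improved LambdaCC Algorithms

We begin with the LP-free algorithm, which is the simplest use of Lemma 3.1. We then give two rounding algorithms and combine them in Theorem 4.5. All runtime claims are proved in Section 4.5.

### 4.1 A linear-time 3-approximation

**Theorem 4.1.** *Let $\lambda\ge1/2$. Set $\kappa=r-1$, and let $\sigma$ and $\pi$ both equal 1 on edges and 0 on non-edges. Then SplitPivot has expected cost at most $3L^*\le3\,\mathrm{OPT}$. It can be implemented in $O(n+m)$ time.*

*Proof.* For the analysis only, take an optimal solution $z$ of (1). Use budgets $3z_{ij}$ on edges and $3rz_{ij}$ on non-edges.

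A pair can have positive excess only if the step makes an error on it. This happens only when the pair forms an open wedge with the pivot. It is therefore enough to check Condition 2 for an open wedge $(i,j,k)$ centered at $j$. Since $1+\kappa=r$,

$$
F=r\,c_{ij}+r\,c_{jk}+t_{ik}=3r(1-z_{ij}-z_{jk}-z_{ik})\le0.\qquad∎
$$

At $r=1$ this algorithm is Pivot. As $r\to\infty$ it becomes Repulsion.

### 4.2 An 11/5 rounding for $1/2\le\lambda\le3/4$

Here $1\le r\le3$.

> **Algorithm 2: Rounding by SplitPivot**
>
> Input: $G$, a parameter $r\in[1,3]$, and a feasible solution $z$ of (1).
>
> 1. Set $y_{ij}=\frac{11}5z_{ij}$ for every pair, and set $\kappa=(21r-10)/16$.
> 2. For $ij\in E$, set $\sigma_{ij}=1$ and $\pi_{ij}=1-\frac12\min\{y_{ij},2\}$.
> 3. For $ij\in\bar E$, set $\sigma_{ij}=\min\{y_{ij},1\}$ and $\pi_{ij}=\frac12\min\{ry_{ij},1\}$.
> 4. Return SplitPivot$(\kappa,\sigma,\pi)$.

**Theorem 4.2.** *For $1/2\le\lambda\le3/4$, Algorithm 2 has expected cost at most $\frac{11}5L(z)$.*

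*Proof.* Use budgets $\min\{y_{ij},2\}$ on edges and $ry_{ij}$ on non-edges. Their sum is at most $\frac{11}5L(z)$, so it suffices to verify the conditions of Lemma 3.1. Note that $\kappa\ge11r/16\ge2r/3$.

Write $p$ for the value of $\pi$ on an edge. For a non-edge, write $y,\sigma,q$ for its values of $y,\sigma,\pi$. An edge has $(c,t)=(2p-1,2p-2)$, and a non-edge has $(c,t)=(-ry,r-ry)$. If the endpoints of a pair join $S$ in a closing step with probabilities $a$ and $a'$, its closing term is

$$
\begin{cases}(2p-1)(a+a')-2p\,aa'&\text{for an edge},\\ r\,[(1+y)aa'-y(a+a')]&\text{for a non-edge}.\end{cases}\tag{2}
$$

We first check Condition 1. For an edge, $f(ij\mid i)=p-1\le0$. For a non-edge,

$$
f(ij\mid i)=r\,[\,q-y-\kappa y(1-\sigma)\,].
$$

If $y\ge1/2$, this is nonpositive because $q\le1/2$. If $y<1/2$, then $y+\kappa y(1-\sigma)\ge y(1+r/3)\ge ry/2\ge q$.

For Condition 2, we distinguish cases by the number of edges in the triplet. In Cases 1 and 2, sums run over the three cyclic shifts of the indices.

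**Case 1: three edges.** The split terms vanish, and (2) gives

$$
F=\sum\big[(2p_1-1)(p_2+p_3)-2p_1p_2p_3\big]=-2\sum p_1(1-p_2)(1-p_3)\le0.
$$

**Case 2: no edges.** The split terms are nonpositive, so

$$
F\le r\sum\big[q_2q_3-y_1(q_2+q_3-q_2q_3)\big].
$$

Since $r\le3$, we have $y_1\ge\frac23q_1$. Since $q_2,q_3\le\frac12$, we have $q_2+q_3-q_2q_3\ge\frac34(q_2+q_3)$. Therefore

$$
F\le r\sum\big[q_2q_3-\tfrac12q_1(q_2+q_3)\big]=0.
$$

**Case 3: one edge.** Index the two non-edges by 1 and 2, and let $X=\sigma_1(1-\sigma_2)+\sigma_2(1-\sigma_1)\ge 0$. Then

$$
\begin{aligned}
F={}&\kappa\big[(2p-1)X-ry_1(1-\sigma_2)-ry_2(1-\sigma_1)\big]+(2p-1)(q_1+q_2)-2pq_1q_2\\
&+r\big[(1+y_2)pq_1-y_2(p+q_1)\big]+r\big[(1+y_1)pq_2-y_1(p+q_2)\big].
\end{aligned}
$$

This is affine in $p$, and at $p=0$ every term is nonpositive. At $p=1$, the bounds $y_h\ge\sigma_h$ and $\kappa\ge2r/3$ give

$$
F\le H(\sigma_1,\sigma_2):=(1+r)(q_1+q_2)-2q_1q_2-r(\sigma_1+\sigma_2)-\tfrac23r(r-1)X.
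$$

Here $q_h=\frac12\min\{r\sigma_h,1\}$, because $r\ge1$. Thus $H$ is symmetric, and in each argument it is affine on $[0,1/r]$ and on $[1/r,1]$. It is enough to check the grid $\{0,1/r,1\}^2$:

| $(\sigma_1,\sigma_2)$ | $H(\sigma_1,\sigma_2)$ |
|---|---|
| $(0,0)$ | $0$ |
| $(1/r,0)$ | $-(r-1)/6$ |
| $(1,0)$ | at most $(1-r)/2$ |
| $(1/r,1/r)$ | $\frac76-\frac r3-\frac4{3r}\le\frac76-\frac43$ |
| $(1,1/r)$ or $(1,1)$ | at most $-1/2$ |

All entries are nonpositive.

**Case 4: an open wedge.** Let $u=p_1+p_2$. The center contributes $r[(1+y)p_1p_2-yu]$ as pivot. The other endpoint of edge 1 contributes

$$
\kappa(2p_2-1)(1-\sigma)+(2p_2-1)(p_1+q)-2p_1p_2q,
$$

and the third pivot is symmetric. Adding these,

$$
F=\big[r(1+y)+4(1-q)\big]p_1p_2-(ry+1)u+2\big[q+\kappa(1-\sigma)\big](u-1).\tag{3}
$$

If $p_1p_2=0$, then $u\le1$ and $F\le0$. Otherwise neither edge budget was truncated, and the LP constraint reads

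$$
2(1-p_1)+2(1-p_2)+y\ge\tfrac{11}5.
$$

With $\delta=y-\frac15\in[-\frac15,2]$, this says $u\le1+\delta/2$.

Replacing $p_1p_2$ by $u^2/4$ in (3) gives an upper bound that is convex in $u$ and nonpositive at $u=0$. It remains to show that its value $Q$ at $u=1+\delta/2$ is nonpositive. Expanding gives

$$
Q=r\,g(\delta)+\frac\delta2+\frac{\delta^2}4-q\Big(1+\frac{\delta^2}4\Big)+\kappa(1-\sigma)\delta,
\qquad
g(\delta)=\frac1{10}-\frac{11\delta}{20}-\frac{7\delta^2}{40}+\frac{\delta^3}{16}.
$$

*Case 4a: $y\le1/r$.* Here $q=r(\frac1{10}+\frac\delta2)$ and $1-\sigma=\frac45-\delta$. The constant terms cancel. The linear terms also cancel, because $\frac45\kappa=\frac{21}{20}r-\frac12$. This leaves

$$
Q=-\delta^2\Big(\kappa-\frac14+\frac r5+\frac{r\delta}{16}\Big),
$$

which is nonpositive since $\kappa\ge\frac23$ and $\delta\ge-\frac15$.

*Case 4b: $1/r\le y\le1$.* Now $q=\frac12$ and $1-\sigma=\frac45-\delta$. Since $\delta\le\frac45$, we have $\delta^3/16\le\delta^2/20$, and so

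$$
Q\le-\frac{5-r}{10}+\frac r2\,\delta-\frac{23r-12}{16}\,\delta^2.
$$

This quadratic in $\delta$ has a negative leading coefficient and discriminant $(33r^2-127r+60)/40$. The numerator is convex in $r$, and it equals $-34$ at $r=1$ and $-24$ at $r=3$. Hence $Q<0$.

*Case 4c: $y\ge1$.* Now $q=\frac12$, $\sigma=1$, and $\frac45\le\delta\le2$. Using $\delta^3/16\le\delta^2/8$, we get $g(\delta)\le\frac1{10}-\frac{11\delta}{20}-\frac{\delta^2}{20}<0$. As $r\ge1$,

$$
Q\le g(\delta)+\frac\delta2+\frac{\delta^2}8-\frac12\le-\frac25-\frac\delta{20}+\frac{3\delta^2}{40}<0.
$$

This establishes Condition 2 in every case. ∎

### 4.3 A rounding whose factor tends to 2

In this subsection $r>0$ is arbitrary. Call nonnegative budgets *admissible* if

- **(A1)** every non-edge has budget 0 or budget at least 1, and
- **(A2)** $b_{ij}+b_{jk}+b_{ik}/r\ge2$ for every open wedge $(i,j,k)$ centered at $j$.

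We first show that admissible budgets can be rounded with no loss. For a node $i$ in a block $P$, define

$$
D_i=\sum_{j\in P\setminus\{i\}}c_{ij},\qquad T_i=\sum_{j\in P\setminus\{i\}}t_{ij}.
$$

> **Algorithm 3: FlipSplitPeel$(G,r,b)$**
>
> 1. *Flip.* Form $\hat G$ by adding to $G$ every non-edge whose budget is at least 1.
> 2. *Split.* While some block $P$ contains a node that has not yet been a pivot, choose such a node $k\in P$ uniformly at random. Split $k$ and its $\hat G$-neighbors in $P$ from the rest of $P$.
> 3. *Peel.* While a block $P$ remains, close it if $T_i\le0$ for all $i\in P$. Otherwise take a node $i\in P$ with $T_i>0$.
>    - If $D_i\le0$, split $\{i\}$ from the rest of $P$.
>    - If $D_i>0$, split $i$ and its $G$-neighbors in $P$ from the rest of $P$.

Step 2 is Repulsion on $\hat G$, and its analysis uses the same grouping into wedges as Cao and Xu [8]. It can leave non-edges of cost $r$ and budget only 1 inside a block. Step 3 is the new ingredient that handles them.

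**Theorem 4.3.** *For admissible budgets, Algorithm 3 has expected cost at most $\sum b_{ij}$.*

*Proof.* Every pair has $c_{ij}\le1$. By (A1), added pairs have $c_{ij}\le-1$, and non-edges of $\hat G$ have $c_{ij}=0$.

**The Split step.** Sum the excess of the split over all possible pivots in $P$. Only edges of $\hat G$ contribute, and a pivot separates such an edge exactly when it forms an open wedge of $\hat G$ with it. The sum therefore equals $\sum(c_{ij}+c_{jk})$, taken over the open wedges $(i,j,k)$ of $\hat G[P]$.

If both $ij$ and $jk$ are in $E$, then $b_{ik}=0$ and (A2) give $c_{ij}+c_{jk}\le0$. Otherwise one of the two terms is at most $-1$, and the same inequality holds. So the sum is nonpositive.

A previous pivot is $\hat G$-adjacent to the rest of its block and contributes zero to this sum. A uniformly random unused pivot thus has nonpositive expected excess. When Step 2 ends, every node has been a pivot, so every block is a clique of $\hat G$.

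**The Peel step.** We show that each operation has nonpositive excess. Closing $P$ has excess $\frac12\sum_{i\in P}T_i\le0$, and splitting off $\{i\}$ has excess $D_i\le0$.

For the remaining operation, suppose that $T_i>0$ and $D_i>0$. Let $N$ and $M$ be the $G$-neighbors and non-neighbors of $i$ in $P\setminus\{i\}$. Edges have $t\le0$, so $T_i>0$ forces $M\ne\emptyset$. In particular, both kinds of split are proper, and the step terminates. Put

$$
C=\sum_{j\in N}c_{ij},\qquad \beta=\frac1{r|M|}\sum_{k\in M}b_{ik}.
$$

Then $D_i=C-r|M|\beta$ and $T_i=D_i-(|N|-r|M|)$.

For all $j\in N$ and $k\in M$ we have

$$
c_{ij}+c_{jk}\le b_{ik}/r.\tag{4}
$$

If $jk\in E$, this is (A2). If $jk\notin E$, then $jk$ is an added pair, because $P$ is a clique of $\hat G$, and the left side is at most 0. Summing (4) gives

$$
|M|\,C+c(N,M)\le|N||M|\beta.
$$

Suppose the split had positive excess, that is, $c(N\cup\{i\},M)>0$. Since $c(\{i\},M)\le0$, we would have $c(N,M)>0$ and hence $C\le|N|\beta$. We also have $C\le|N|$. With $\mu=\min\{1,\beta\}\in(0,1]$, it follows that

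$$
0<D_i=C-r|M|\beta\le\mu\,(|N|-r|M|).
$$

Thus $|N|-r|M|$ is positive and at least $D_i$. This means $T_i\le0$, a contradiction. ∎

Suppose no non-edge has $0<z_{ij}<1/(2r)$. Then the budgets $2z_{ij}$ on edges and $2rz_{ij}$ on non-edges are admissible, and Theorem 4.3 rounds $z$ within a factor of 2. In general we remove the small values with a random threshold, as in Goemans's rounding for prize-collecting problems (see [18, Section 5.7]).

> **Algorithm 4: Threshold rounding**
>
> Input: $G$, a parameter $r>0$, and a feasible solution $z$ of (1).
>
> 1. Let $\tau=1-e^{-1/(2r)}$, and draw $\theta$ uniformly from $[0,\tau]$.
> 2. For $ij\in E$, set $b_{ij}=2z_{ij}/(1-\theta)$.
> 3. For $ij\in\bar E$, set $b_{ij}=0$ if $z_{ij}\le\theta$, and $b_{ij}=\max\{1,2rz_{ij}\}$ otherwise.
> 4. Return FlipSplitPeel$(G,r,b)$.

**Theorem 4.4.** *For every $\lambda\in(0,1)$, Algorithm 4 has expected cost at most $\gamma(r)L(z)$. Moreover,*

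$$
\gamma(r)\le2+\frac1{2r}+\frac1{24r^2}\qquad\text{and}\qquad\gamma(r)<1+\frac1\lambda.
$$

*Proof.* Property (A1) holds by construction. For (A2), take an open wedge $(i,j,k)$. If $z_{ik}\le\theta$, then $z_{ij}+z_{jk}\ge1-\theta$, so $b_{ij}+b_{jk}\ge2$. Otherwise,

$$
b_{ij}+b_{jk}+b_{ik}/r\ge2(z_{ij}+z_{jk}+z_{ik})\ge2.
$$

By Theorem 4.3 it remains to bound the expected budgets. For an edge,

$$
\mathbb E[b_{ij}]=\frac{2z_{ij}}\tau\ln\frac1{1-\tau}=\frac{z_{ij}}{r\tau}=\gamma(r)\,z_{ij}.
$$

Since $\tau\le1/(2r)$, we have $\gamma(r)\ge2$. A non-edge with $2rz_{ij}\ge1$ therefore has $b_{ij}\le\gamma(r)\,rz_{ij}$. Any other non-edge has

$$
\mathbb E[b_{ij}]=\Pr[\theta<z_{ij}]\le z_{ij}/\tau=\gamma(r)\,rz_{ij}.
$$

For the two estimates, put $x=1/(2r)$, so that $\gamma(r)=2x/(1-e^{-x})=x+x\coth(x/2)$. The inequality $w\coth w\le1+w^2/3$ gives $\gamma(r)\le2+x+x^2/6$. The inequality $e^x>1+x$ gives $\gamma(r)<2+2x=1+1/\lambda$. ∎

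### 4.4 The combined guarantee and the integrality gap

**Theorem 4.5 (Main theorem).** *Let $\lambda\in(0,1)$, and let $z$ be a feasible solution of the LambdaSTC LP with $\ell$ nonzero entries. In expected time $O(n+m+\ell)$, one can find a clustering of expected cost at most $\alpha(\lambda)L(z)$. A clustering of cost at most $\alpha(\lambda)L(z)$ can also be found in deterministic polynomial time. In particular, $\mathrm{OPT}\le\frac{11}5L^*$ for every $\lambda\ge1/2$.*

*Proof.* For $r\ge3$, Theorem 4.4 gives $\gamma(r)\le2+\frac16+\frac1{216}<\frac{11}5$. We therefore use Algorithm 2 when $1\le r\le3$ and $\gamma(r)>\frac{11}5$, and Algorithm 4 otherwise. Theorems 4.2 and 4.4 bound the cost. Section 4.5 gives the runtime and the derandomization. ∎

The factor $\alpha(\lambda)$ is asymptotically exact as $\lambda\to1$, and it has the right order as $\lambda\to0$.

**Proposition 4.6.** *The supremum of $\mathrm{OPT}/L^*$ over all graphs is at least 2 for $r\ge1$, and at least $1/(6r)$ for every $r>0$.*

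*Proof.* The first bound uses the standard star example [9]. With $s$ leaves, setting $z=1/2$ on edges and $z=0$ elsewhere gives $L^*\le s/2$. A clustering that places $a$ leaves with the center costs at least $s-a+r\binom a2\ge s-1$.

For the second bound, take a cubic graph of girth greater than $4+1/r$. Setting $z=1$ on the $3n$ pairs at distance two gives $L^*\le3rn$. The cost of a clustering is

$$
\tfrac32n-\sum_S\big(|E(S)|-r|\bar E(S)|\big),
$$

summed over its clusters $S$, where $E(S)$ and $\bar E(S)$ are the edges and non-edges inside $S$. Each summand is at most $|S|$. Indeed, if $|S|\le4+1/r$, then $S$ induces a forest. Otherwise $|E(S)|\le\frac32|S|$ and $r|\bar E(S)|\ge r|S|(|S|-4)/2\ge|S|/2$. Hence $\mathrm{OPT}\ge n/2$. ∎

### 4.5 Runtime Analysis

We count arithmetic operations and random draws at unit cost. Blocks are stored as arrays with back pointers, so sampling a node or moving it to a new block takes constant time.

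**The LP-free algorithm.** In Theorem 4.1, a node that has already been a pivot is adjacent to the rest of its block. Choosing it again either does nothing or, with probability $1/r$, closes the whole block. We skip the idle steps as follows. If $P$ has $a$ unused nodes, close all of $P$ with probability

$$
\frac{|P|-a}{|P|-a+ra}.
$$

Otherwise, perform an ordinary step with a uniformly random unused pivot. This leaves the output distribution unchanged. Each node $v$ is now a pivot at most once, and its step takes $O(1+d_v)$ time if used and unused nodes are kept in separate arrays. The total is $O(n+m)$.

**The rounding algorithms.** In Algorithm 2, a non-edge with $z_{ij}=0$ has $\sigma_{ij}=\pi_{ij}=0$. A step therefore scans only the pivot's edges and nonzero LP entries. Each node is a pivot at most $1+\kappa<5$ times in expectation, so the expected time is $O(n+m+\ell)$.

In Algorithm 4, the graph $\hat G$ has at most $m+\ell$ edges, and the Split step scans each adjacency list once. The resulting blocks are cliques of $\hat G$, so together they contain at most $m+\ell$ pairs. The Peel step stores these pairs explicitly and maintains $D_i$ and $T_i$. Finding a split into $A$ and $B$ and updating these values takes $O(|A||B|)$ time. Each pair is separated at most once, so the total is again $O(n+m+\ell)$.

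**Derandomization.** A step of Algorithm 2 has nonpositive expected excess, and it is a closing step with positive probability. So there is a pivot for which either the closing step has conditional expected excess at most 0, or the split step has conditional expected excess strictly below 0. Choose this pivot and step, and fix the membership of each node in $S$ by conditional expectations. In the second case the resulting excess is negative, so the split is proper. There are thus fewer than $2n$ steps, each with nonpositive excess.

In Algorithm 4, the total budget is nondecreasing in $\theta$ between consecutive values of $z$ on non-edges. Try $\theta=0$ and each such value below 1, and keep the smallest total. These budgets are admissible, and their sum is at most $\gamma(r)L(z)$. In the Split step, choose an unused pivot with nonpositive excess, which exists by the proof of Theorem 4.3.

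**Solving the LP.** Koufogiannakis and Young [14] give a combinatorial algorithm for a covering LP with $N$ nonzeros, $R$ rows, and $K$ columns. With high probability it returns a feasible $(1+\varepsilon)$-approximate solution in $O(N+\varepsilon^{-2}(R+K)\log N)$ time. The open wedges can be listed in $O(n+\sum_vd_v^2)$ time. After discarding pairs that lie in no wedge, $N$, $R$, and $K$ are all $O(\sum_vd_v^2)$. Truncating the solution at 1 and applying Theorem 4.5 gives the following.

**Corollary 4.7.** *For every $\lambda\in(0,1)$ and $\varepsilon\in(0,1)$, LambdaCC has a randomized combinatorial $(1+\varepsilon)\alpha(\lambda)$-approximation with runtime $O(n+\varepsilon^{-2}\log n\sum_vd_v^2)$. The LP stage succeeds with high probability, and the bounds for the rounding stage hold in expectation.*

For $\lambda=1/2$, Cao, Huang, and Su [7, Lemma 1.6] compute a $(1+\varepsilon)$-approximate solution of (1) with support $\tilde O(\varepsilon^{-2}m)$ in $\tilde O(\varepsilon^{-7}m^{3/2})$ time. Algorithm 2 improves their sequential approximation factor from $2.4+\varepsilon$ to $2.2+\varepsilon$ within the same time bound.

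## 5 Conclusion

For every $\lambda\ge1/2$, the gap between LambdaCC and the LambdaSTC LP lies between 2 and $11/5$, and it converges to 2 as $\lambda\to1$. This answers the rounding question of Bengali and Veldt with a factor below the 3 they asked for. The factor 3 itself can be reached in linear time without solving the LP.

We have not determined the exact gap for any fixed $\lambda$. By Theorem 4.3, a gap above 2 would require LP values strictly between 0 and $(1-\lambda)/(2\lambda)$ on some non-edges. It also remains to evaluate these algorithms experimentally, and to see whether splitting steps can bring the LP-free factor below 3.
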